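# Sharp Bounds on the Savings of State Following (StaF) Exponential Kernels over Global Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The state following (StaF) method approximates a function on a ball of radius $r$ that moves through a compact set $D\subset\mathbb R^n$, with the aim of using fewer kernel functions than a global approximation. This paper determines how large the saving can be for the exponential kernel. Let $D$ be convex and let $L=1+\operatorname{diam}(D)/r$. If $M$ moving kernels approximate a continuous function with root mean square error $\epsilon$ at every state, then $C_nL^{2n}M$ fixed kernels approximate it globally with error $C_nL^{3n/2}\epsilon$. In the supremum norm, error $2\epsilon$ is attained with an additional factor $\log^n(2LM)$ in the number of kernels.

The factor $L^{2n}$ is optimal, up to a dimensional constant, when $n\ge2$ and $D$ is a ball about the origin of radius at least $r$. This remains true if the error may grow by any power of $M$. On such an interval, the optimal mean square factor for large $M$ is $L$. Convexity cannot be dropped: on the unit circle with $r\le1/4$, order $M^2$ fixed kernels may be required.

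## 1. Introduction

Real-time control leaves room for only a small number of basis functions. Motivated by this restriction, Rosenfeld, Kamalapurkar and Dixon [1] introduced the StaF method, in which the centers of the kernels travel with the state and accuracy is required only near the state. They proved that a bounded number of kernels suffices throughout a compact set, and they bounded that number for the exponential kernel. The method has since been used for approximate optimal control [2]. Its main advantage, that far fewer kernels are needed than for a global approximation, is supported in [1] by simulations and a heuristic argument.

The question considered here is how large that advantage can be. About $L^n$ balls of radius $r$ cover a ball of diameter $Lr$, which suggests that $M$ moving kernels are worth about $L^nM$ fixed ones. However, exponentials are not localized, and a local approximant can be enormous outside its own ball. It is therefore unclear whether the number of fixed kernels is even proportional to $M$.

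On convex sets it is proportional to $M$, provided that the mean square error may grow by a factor independent of $M$. For $n\ge2$ the worst-case factor in the number of kernels is the *square* of the volume ratio. On a sphere, no factor independent of $M$ exists. The upper bound requires no smoothness of the function and no regularity of the moving centers. The example that attains it uses a rigid pattern of centers that rotates smoothly with the state.

Previous local-to-global results do not give this comparison. The theorems of Jackson and Whitney [3] concern polynomials. Turán's inequality [4] propagates a bound on the difference of two $M$-term sums from one ball to a larger set, but at a cost exponential in $M$. The Montel-type theorems of [5] and the multivariate Kronecker theorem of [6] characterize exact exponential polynomials. No earlier comparison of local and global kernel counts of the present kind is known to the author.

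The main tool is a Jackson-type inequality whose constant depends on neither the centers nor their number. Its proof adapts the diagonal extension argument of Demailly, Ein and Lazarsfeld [7], which underlies the comparison of symbolic and ordinary powers of ideals in [8].

Section 2 states the problem, and Section 3 proves the Jackson-type inequality. Section 4 gives the upper bound on convex sets, and Section 5 shows that it is sharp. Section 6 treats one dimension. Section 7 treats spheres, including circular trajectories such as the one simulated in [1].

## 2. The Comparison Problem

Let $N_r(x)$ be the open ball of radius $r$ about $x$, and write $A_s=A+\overline{N_s(0)}$. Errors are measured by

$$\|f\|_{\infty,A}=\sup_A|f|,\qquad \|f\|_{2,A}=\Big(\frac1{|A|}\int_A|f|^2\Big)^{1/2}.$$

Norms written $\|\cdot\|_{L^p}$ are not normalized. The restricted Hilbert space norm of [1] is not considered, since for the exponential kernel it does not depend on the ball.

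Let $\Sigma_M(U)$ be the set of real sums $\sum_{i=1}^Mw_ie^{c_i^Ty}$ with centers $c_i\in U$. For a nonempty compact set $D$, a continuous function $V:\mathbb R^n\to\mathbb R$ and $p\in\{2,\infty\}$, the best StaF error and the best global error are

$$S_M^p(V)=\sup_{x\in D}\ \inf_{g\in\Sigma_M(N_r(x))}\|V-g\|_{p,N_r(x)},\qquad G_m^p(V)=\inf_{g\in\Sigma_m(\mathbb R^n)}\|V-g\|_{p,D_{r/2}}.$$

The weights are unrestricted in both. Throughout, $L=1+\operatorname{diam}(D)/r$, and $C_n,c_n$ are positive constants that depend only on $n$ and may change between lines.

A dilation of the variable can give $r$ any convenient value. After the dilation, the admissible centers at the state $x$ form an open ball about $\lambda x$, for a fixed $\lambda>0$.

For a finite set $Z\subset\mathbb C^n$, let

$$E_k(Z)=\operatorname{span}\{y^\alpha e^{z^Ty}:z\in Z,\ |\alpha|<k\}.$$

This space is translation invariant and has dimension at most $k^n|Z|$.

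Two known facts will be used. The first is the finite difference construction from the proof of [1, Theorem 4.1]. The second is a Nikolskii inequality for translation invariant spaces (cf. [9]).

**Lemma 2.1.** *Let $\Theta\subset\mathbb N_0^n$ be finite and closed under decreasing coordinates. Let $O$ be orthogonal, let $z,y_0\in\mathbb R^n$, and put $t=O^T(y-y_0)$. For each $\alpha\in\Theta$, the function $e^{z^Ty}t^\alpha$ is a locally uniform limit, as $h\to0$, of sums of kernels with centers in $z+hO\Theta$.*

*Proof.* Expand $e^{z^Ty}\prod_i\big((e^{ht_i}-1)/h\big)^{\alpha_i}$. ∎

**Lemma 2.2.** *If $\dim E_k(Z)\le m$ and $g\in E_k(Z)$, then $|g(x)|\le2^{n/2}\sqrt m\,\|g\|_{2,N_\rho(x)}$ for all $x$ and all $\rho>0$.*

*Proof.* Take a basis $(b_i)$ that is orthonormal for $\|\cdot\|_{2,N_{\rho/2}(0)}$. By averaging, some $y_0\in N_{\rho/2}(0)$ satisfies $\sum|b_i(y_0)|^2\le m$. Expand $g(\cdot+x-y_0)$ in this basis, evaluate at $y_0$, and apply the Cauchy–Schwarz inequality. ∎

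## 3. A Jackson Inequality That Is Uniform in the Centers

The first theorem shows that a function which is locally close to $E_1(Z)$ is globally close to $E_k(Z)$. The order $k$ and the constant depend only on the geometry.

**Theorem 3.1.** *Let $A\subset\mathbb R^n$ be compact and convex, let $\rho>0$, and put $\Lambda=1+\operatorname{diam}(A)/\rho$. For every finite $Z\subset\mathbb C^n$, every integer $k\ge2n\Lambda$ and every $f\in L^2(A_{2\rho})$,*

$$\inf_{g\in E_k(Z)}\int_A|f-g|^2\le C_n\Lambda^{3n}\int_{A_\rho}\ \inf_{g\in E_1(Z)}\|f-g\|^2_{2,N_\rho(x)}\,dx.$$

The proof uses the Ohsawa–Takegoshi theorem [10] in the following form. If $\Phi$ is plurisubharmonic on $\mathbb C^N$ and $F$ is entire on $\{w_N=0\}$, then $F$ has an entire extension $\Gamma$ with

$$\int_{\mathbb C^N}\frac{|\Gamma|^2e^{-\Phi}}{(1+|w_N|^2)^2}\le C\int_{\{w_N=0\}}|F|^2e^{-\Phi},$$

whenever the right side is finite. The constant $C$ is absolute.

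Write $h_B(\xi)=\sup_{y\in B}\xi^Ty$. The next lemma is a version of the argument of [7] with growth estimates. Forcing zeros by a nonintegrable weight goes back to Bombieri [11].

**Lemma 3.2.** *Let $\Lambda\ge1$, let $B\subset\overline{N_\Lambda(0)}$ be compact and convex, and put $\theta=1/(2\Lambda)$. Suppose that $F\not\equiv0$ is entire on $\mathbb C^n$, that $|F(\zeta)|\le e^{h_B(\operatorname{Re}\zeta)}$, and that $F$ vanishes to order at least $n/\theta$ at each point of $Z$. Then there is an entire function $\Gamma$ on $\mathbb C^{2n}$ such that $\Gamma(\zeta,\zeta)=F(\zeta)$, $\Gamma(z,\cdot)=0$ for $z\in Z$, and*

$$|\Gamma(\zeta,\eta)|\le C_n\Lambda^n(1+|\zeta|+|\eta|)^{3n+1}e^{\theta h_B(\operatorname{Re}\zeta)+(1-\theta)h_B(\operatorname{Re}\eta)}.$$

*Proof.* Consider the plurisubharmonic function

$$\Phi(\zeta,\eta)=2\theta\log|F(\zeta)|+2(1-\theta)\log|F(\eta)|+(n+1)\log(1+|\zeta|^2).$$

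On the diagonal, $|F|^2e^{-\Phi}=(1+|\zeta|^2)^{-n-1}$ almost everywhere, and this is integrable. Apply the extension theorem $n$ times in the variables $w_j=\eta_j-\zeta_j$, adding $2\log(1+|w_j|^2)$ to the weight after each step. This gives an extension $\Gamma$ with

$$\int_{\mathbb C^{2n}}|\Gamma|^2e^{-\Phi}\prod_j(1+|\eta_j-\zeta_j|^2)^{-2}\le C_n.\tag{1}$$

If $\Gamma(z,\eta_0)\ne0$ for some $z\in Z$, then near $(z,\eta_0)$ the integrand is at least a positive multiple of $|\zeta-z|^{-2n}$. This contradicts (1).

For the pointwise bound, apply the sub-mean value inequality to $|\Gamma|^2$ on the product of a ball of radius $1$ about $\zeta$ and a ball of radius $1/\Lambda$ about $\eta$. This product has volume $c_n\Lambda^{-2n}$. Since $h_B$ is $\Lambda$-Lipschitz, the exponent $\theta h_B+(1-\theta)h_B$ varies on it by a bounded amount. The bound follows from (1) and the growth assumption on $F$. ∎

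The polynomial factor in Lemma 3.2 represents a loss of derivatives. It is removed by applying the lemma separately near each frequency.

*Proof of Theorem 3.1.* Dilate and translate so that $\rho=1$ and $0\in A$. Write $\mathcal L\mu(\zeta)=\int\mu(y)e^{\zeta^Ty}dy$. By duality, it suffices to estimate $\int\mu f$ for $\mu\in L^2(A)$ of norm one that annihilates $E_k(Z)$. The function $F=\mathcal L\mu$ then vanishes to order at least $k$ on $Z$.

Fix a nonnegative $\phi\in C_c^\infty(N_{1/4}(0))$ with $\phi(0)>0$, and let $\psi=\mathcal L\phi$. By Poisson summation,

$$\sum_{\omega\in\mathbb Z^n}\psi(\zeta-i\omega)^3=(2\pi)^n(\phi*\phi*\phi)(0).$$

Scale $\phi$ so that this constant equals $1$.

The function $F(\zeta)\psi(\zeta-i\omega)$ is the transform of a nonzero function $\mu_\omega$ supported in $B=A_{1/4}$. Put $a_\omega=\|\mu_\omega\|_{L^1}$. Plancherel's theorem and the decay of $\psi$ give

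$$\sum_\omega a_\omega^2\le|B|\sum_\omega\|\mu_\omega\|_{L^2}^2\le C_n\Lambda^n.\tag{2}$$

Apply Lemma 3.2 to $a_\omega^{-1}F(\zeta+i\omega)\psi(\zeta)$ and the set $Z-i\omega$, and call the resulting function $\Gamma_\omega$. Define $H_\omega$ by

$$H_\omega(\zeta+i\omega,\eta+i\omega)=a_\omega\psi(\zeta)\psi(\eta)\Gamma_\omega(\zeta,\eta).$$

Then $H_\omega(\zeta,\zeta)=F(\zeta)\psi(\zeta-i\omega)^3$, and $H_\omega(z,\cdot)=0$ for $z\in Z$.

For every $N$, $|\psi(\zeta)|\le C_N(1+|\zeta|)^{-N}e^{|\operatorname{Re}\zeta|/4}$. Hence the Paley–Wiener–Schwartz theorem [12, Theorem 7.3.1] shows that $H_\omega=\mathcal Lu_\omega$ for a smooth function $u_\omega(s,x)$ supported in

$$(\theta B)_{1/4}\times((1-\theta)B)_{1/4}\subset N_1(0)\times A_1.$$

Moreover, with $b(\xi)=(1+|\xi|)^{-n-1}$,

$$|H_\omega(i\xi,i\xi')|\le C_n\Lambda^na_\omega\,b(\xi-\omega)b(\xi'-\omega)\qquad(\xi,\xi'\in\mathbb R^n).$$

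The sum $\sum_\omega b(\xi-\omega)b(\xi'-\omega)$ is bounded. By the Cauchy–Schwarz inequality and Plancherel's theorem, every finite subsum satisfies $\|\sum u_\omega\|_{L^2}^2\le C_n\Lambda^{2n}\sum a_\omega^2$. By (2), the series $u=\sum_\omega u_\omega$ converges in $L^2$, and $\|u\|_{L^2}^2\le C_n\Lambda^{3n}$.

The supports lie in a fixed compact set, so the transforms converge pointwise. Thus $\mathcal Lu(\zeta,\zeta)=F(\zeta)$, and $\mathcal Lu(z,\cdot)=0$ for $z\in Z$. The first identity gives

$$\int\mu f=\iint u(s,x)f(x+s)\,ds\,dx.$$

The second says that $u(\cdot,x)$ annihilates $E_1(Z)$ for almost every $x$. Any element of $E_1(Z)$ may therefore be subtracted from $f$ in the inner integral. The Cauchy–Schwarz inequality, first in $s$ and then in $x$, completes the proof. ∎

## 4. Global Approximation on Convex Sets

Theorem 3.1 concerns a single set of centers, whereas StaF uses different centers at different states. Collecting the centers from a covering of $D$ costs one factor $L^n$, and passing from $E_1$ to $E_k$ costs a second.

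**Theorem 4.1.** *Let $D$ be compact and convex, let $V$ be continuous, and let $M,d\ge1$ be integers. If $m\ge C_nd^nL^{2n}M$, then*

$$G_m^2(V)\le C_n\big(1+L^{3n/2}4^{-d}\big)S_M^2(V),\tag{3}$$

$$G_m^\infty(V)\le\big(1+C_nL^{3n}\sqrt M\,2^{-d}\big)S_M^\infty(V).\tag{4}$$

*The global centers can be taken in $D_r$.*

*Proof.* Dilate so that $r=1$, and let $\epsilon>S_M^p(V)$.

First, a partition of unity of Ehrenpreis type is constructed (cf. [12, Section 1.4]). Tile $\mathbb R^n$ by cubes $Q_j$ of diameter $1/16$. Fix a smooth probability density $\kappa$ supported in $N_{1/16}(0)$, and let $\chi_j$ be the convolution of $1_{Q_j}$ with $d$ copies of $d^n\kappa(d\,\cdot)$. Then $\chi_j\ge0$, $\sum\chi_j=1$, and each support has diameter at most $3/16$.

Placing one derivative on each copy bounds the unit directional derivatives of $\chi_j$ of order $d$ by $(C_nd)^d$. Since $d^d/d!\le e^d$, there is $\rho\le1/64$, depending only on $n$, such that

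$$|\chi_j-T_x\chi_j|\le4^{-d}\quad\text{on }N_\rho(x).\tag{5}$$

Here $T_x$ denotes the Taylor polynomial at $x$ of degree less than $d$.

Let $J$ index the supports that meet $D_{3/4}$. Then $|J|\le C_n|D_1|\le C_nL^n$, and convexity gives $|D_1|\le2^n|D_{1/2}|$. For $j\in J$, choose $x_j\in D$ within $3/4$ of $\operatorname{supp}\chi_j$. Every ball of radius $\rho$ that meets this support lies in $N_1(x_j)$. Choose an admissible $M$-term sum $g_j$ with $\|V-g_j\|_{p,N_1(x_j)}<\epsilon$, and set

$$f=\sum_{j\in J}\chi_jg_j.$$

On $D_{3/4}$, $|V-f|^2\le\sum\chi_j|V-g_j|^2$. Therefore

$$\|V-f\|_{2,D_{1/2}}\le C_n\epsilon\quad(p=2),\qquad\|V-f\|_{\infty,D_{1/2}}\le\epsilon\quad(p=\infty).\tag{6}$$

Next, $f$ is approximated locally from one fixed space. Let $Z_0$ contain all the centers of the $g_j$, and put $A=D_{5/8}$. For $x\in A_\rho$, the ball $N_\rho(x)$ lies in $D_{3/4}$ and meets at most $C_n$ supports. Let $J_x$ index these supports, and fix $i\in J_x$. On this ball,

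$$f=g_i+\sum_{j\in J_x}\chi_j(g_j-g_i),\qquad\|g_j-g_i\|_{p,N_\rho(x)}\le C_n\epsilon.$$

By (5), replacing each $\chi_j$ with $T_x\chi_j$ changes $f$ by at most $C_n4^{-d}\epsilon$ in this norm. The resulting functions form a bounded subset of $E_d(Z_0)$ as $x$ varies. Lemma 2.1, with one sufficiently small $h$, therefore gives a set $Z$ of at most $d^n|J|M$ admissible centers and functions $f_x\in E_1(Z)$ with

$$\|f-f_x\|_{p,N_\rho(x)}\le C_n4^{-d}\epsilon\qquad(x\in A_\rho).\tag{7}$$

Apply Theorem 3.1 with $k=\lceil2n\Lambda\rceil\le C_nL$, and take real parts. This yields a real $g\in E_k(Z)$ with

$$\int_A|f-g|^2\le C_nL^{3n}|D_1|\,16^{-d}\epsilon^2.\tag{8}$$

By Lemma 2.1, $g$ is a uniform limit on $D_1$ of sums of $m_0=k^n|Z|\le C_nd^nL^{2n}M$ kernels with centers arbitrarily near $Z$. For $p=2$, (6) and (8) give (3).

For $p=\infty$, let $x\in D_{1/2}$. Estimates (7) and (8) give $\|g-f_x\|_{2,N_\rho(x)}\le C_nL^{2n}4^{-d}\epsilon$. By Lemma 2.2,

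$$|g(x)-f_x(x)|\le C_nd^{n/2}L^{3n}\sqrt M\,4^{-d}\epsilon.$$

Together with (6), (7) and $d^{n/2}\le C_n2^d$, this proves (4). ∎

For $d=1$, the number of kernels is $C_nL^{2n}M$. The error then grows by a factor independent of $M$ in mean square, and by $O(\sqrt M)$ in the supremum norm. For $0<\delta\le1$, taking $d$ of order $\log(2LM/\delta)$ gives $G_m^\infty\le(1+\delta)S_M^\infty$ with $C_nL^{2n}M\log^n(2LM/\delta)$ kernels.

## 5. Sharpness of the Squared Volume Ratio

The example consists of about $L^n$ separated wave packets, each oscillating in its own direction. The moving kernels see one packet at a time. A global approximant must resolve the frequencies of every packet across the entire domain.

**Theorem 5.1.** *Let $D=\overline{N_R(0)}$ with $R\ge r$. Put $\sigma=2n$ if $n\ge2$, and $\sigma=1$ if $n=1$. There is $\gamma=\gamma(n,L)>0$ such that, for every sufficiently large $M$, some polynomial $V$ satisfies*

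$$G_m^2(V)>e^{\gamma M^{1/n}}S_M^\infty(V)\qquad\text{for all }m\le c_nL^\sigma M.$$

*The same holds with $S_M^\infty(V)$ replaced by the error of a StaF approximant whose centers and weights are smooth functions of the state.*

*Proof.* Dilate so that $r=4$. For $n\ge2$, choose points $x_0,\dots,x_{J-1}\in\overline{N_{R/2}(0)}$ at mutual distances at least $20$, with $J\ge c_nR^n$. Let $O_j$ rotate the first two coordinates through the angle $\pi j/J$. For $n=1$, take $J=1$, $x_0=0$ and $O_0=1$.

Let $v_j$ be the first column of $O_j$. The set

$$\mathcal N=\{\pm lv_j:0\le j<J,\ J\le l<2J\}$$

consists of $2J^2$ points at mutual distances at least $1$. For a large integer $a$, define

$$V=\sum_jV_j,\qquad V_j(y)=e^{-a|y-x_j|^2}\sum_{l=J}^{2J-1}2\cos\big(4al\,v_j^T(y-x_j)\big).$$

The constants implied by $O(\cdot)$ below are independent of $a$.

*The StaF error.* If $|x-x_j|\ge5$, then $V_j=O(e^{-a})$ on $N_4(x)$. At most one index satisfies $|x-x_j|\le6$. For that index, put $t=O_j^T(y-x_j)$, so that $|t|\le10$ on $N_4(x)$. There is a factorization

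$$e^{-\lambda x^Ty}V_j(y)=\prod_{i=1}^nf_i(t_i),$$

in which each $f_i$ is entire, depends smoothly on $x$, and is $O(1)$ on $[-10,10]$. On the complex circle of radius $30$, $f_1=O(e^{1140aJ})$ and $f_i=O(e^{900a})$ for $i>1$.

By Cauchy's estimates, truncating the Taylor series of $f_1$ after $1200aJ$ terms, and the other series after $1200a$ terms, gives error $O(e^{-a})$. The remaining exponents form a box $\Theta$ with

$$|\Theta|=J(1200a)^n.$$

Choose a smooth rotation $O(x)$ that equals $O_j$ on $\overline{N_6(x_j)}$, by interpolating the angle. Use the centers $\lambda x+hO(x)\alpha$, $\alpha\in\Theta$, with $h$ small. Take the weights from Lemma 2.1, multiplied by a smooth cutoff in $x$ that equals $1$ on $N_5(x_j)$ and vanishes outside $N_6(x_j)$. This StaF approximant has error $O(e^{-a})$ at every state.

*The global error.* Let $U$ equal $V$ on $N_{R/2+1}(0)$ and vanish elsewhere, so that $\|V-U\|_{L^1}=O(e^{-a})$. The Fourier transform of $V$ is

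$$\hat V(\xi)=(\pi/a)^{n/2}\sum_{\nu\in\mathcal N}\beta_\nu(\xi)e^{-|\xi-4a\nu|^2/(4a)},\qquad|\beta_\nu(\xi)|=1.$$

On $N_a(4a\nu)$, one Gaussian is at least $e^{-a/4}$ and the others are at most $e^{-9a/4}$. Thus, for large $a$,

$$|\hat U|\ge e^{-a/3}\quad\text{on }\Omega=\bigcup_{\nu\in\mathcal N}N_a(4a\nu).\tag{9}$$

The number of kernels is now bounded by a trace argument of Landau's type [13]. Let $Q$ be a cube inscribed in $\overline{N_{R/4}(0)}$. From the standard orthonormal Fourier basis of $L^2(Q)$, retain the functions whose frequencies lie in $\bigcup_\nu N_{a/2}(4a\nu)$, extended by zero. Their span $X$ has dimension

$$T\ge c_nR^nJ^2a^n.$$

Let $P$ be the orthogonal projection onto functions with spectrum in $\Omega$. Each retained function is a modulation of $|Q|^{-1/2}1_Q$. For large $a$, each therefore has at least half of its energy in $\Omega$. Hence the squared Hilbert–Schmidt norm of $P|_X$ is at least $T/2$.

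Suppose that an $m$-term sum $g$ satisfies $\|V-g\|_{2,D_{r/2}}\le e^{-a/2}$. The functions $\varphi\in X$ with $g*\varphi=0$ form a subspace of codimension at most $m$. For such $\varphi$, the function $U*\varphi$ is supported in $\overline{N_{3R/4+1}(0)}$, where it equals $(U-g)*\varphi$. Only values of $U-g$ in $\overline{N_{R+1}(0)}$ occur in this convolution. Young's inequality gives

$$\|U*\varphi\|_{L^2}\le O(e^{-a/2})\|\varphi\|_{L^2}.$$

By (9), $\|P\varphi\|_{L^2}\le\frac12\|\varphi\|_{L^2}$ for large $a$. The squared Hilbert–Schmidt norm of $P|_X$ is therefore at most $m+T/4$. Consequently,

$$m\ge T/4\ge c_nR^nJ\,|\Theta|\ge c_nL^\sigma|\Theta|.$$

Given a large $M$, take the largest $a$ with $|\Theta|\le M$, so that $M\le2^n|\Theta|$. The StaF error is $O(e^{-a})$, while $G_m^2(V)\ge e^{-a/2}$ for $m\le c_nL^\sigma M$. Finally, replace $V$ by a polynomial that is within $e^{-a}$ of it on $D_r$. ∎

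Since $\|\cdot\|_{2,A}\le\|\cdot\|_{\infty,A}$, the lower bound holds in either norm. The factor $e^{\gamma M^{1/n}}$ eventually exceeds every power of $M$. Thus, for $n\ge2$ and either norm, the threshold for a polynomial loss of accuracy is of order $L^{2n}M$ kernels. The examples are polynomials, so they belong to the Hilbert space of the exponential kernel.

## 6. The One-Dimensional Case

On the line there is only one direction of oscillation, and the volume ratio is the correct factor. The following bound matches Theorem 5.1.

**Proposition 6.1.** *Let $D\subset\mathbb R$ be a compact interval. There are an absolute constant $C$ and a number $M_0(D,r)$ such that $G_m^2(V)\le CL^{5/2}S_M^2(V)$ for all continuous $V$, all $M\ge M_0$ and all $m\ge CLM$.*

*Proof.* Dilate so that $r=1$. Choose $b\ge1$ such that $[-b,b]$ contains $D_1$ and all admissible centers. Let $g$ be a $q$-term sum with centers in $[-b,b]$, and let $P$ be its Taylor polynomial of degree $2q$ at zero. For $q$ large in terms of $b$, the claim is that

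$$\|g-P\|_{\infty,[-b,b]}\le\|g\|_{2,I}\tag{10}$$

for every interval $I\subset[-b,b]$ of length at least $1$.

Put $H=\max_{l<q}|g^{(l)}(0)|/l!$. The series $\sum_jg^{(j)}(0)t^j$ is a rational function with denominator $\prod_i(1-c_it)$. Its numerator is the truncation, to degree less than $q$, of the product of the denominator and $\sum_{l<q}g^{(l)}(0)t^l$. The series is therefore majorized coefficientwise by

$$q!\,H\,(1+bt)^q(1-bt)^{-q}(1-t)^{-1}.$$

Evaluation at $t=1/(2b)$ gives $|g^{(j)}(0)|\le2\cdot3^qq!\,H(2b)^j$. Summing the Taylor tail shows that the left side of (10) is at most $C_b^qH/q!$. Expanding $P$ in the Legendre polynomials of $I$ gives

$$H\le C_b^q\|P\|_{2,I}\le C_b^q\big(\|g\|_{2,I}+C_b^qH/q!\big).$$

For large $q$ the last term can be absorbed, and (10) follows.

Now let $\epsilon>S_M^2(V)$. Choose $O(L)$ points $x_1<x_2<\cdots$ in $D$, including the endpoints, with gaps at most $1/2$. Let $g_j$ be a local approximant at $x_j$ with error less than $\epsilon$. Apply (10) to $g_{j+1}-g_j$ on the overlap of the two balls, and sum. Each $g_j-g_1$ is then within $CL\epsilon$, uniformly on $D_1$, of a polynomial of degree at most $4M$.

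By Lemma 2.1, there is a set $Z$ of $4M+1$ centers such that $V-g_1$ is within $CL\epsilon$ of $E_1(Z)$, in mean square, on every $N_{1/8}(x)$ with $x\in D_{5/8}$. Theorem 3.1, with $A=D_{1/2}$ and $\rho=1/8$, followed by Lemma 2.1, completes the proof. ∎

## 7. Application to Circular Trajectories

Convexity entered Theorem 3.1 through the Paley–Wiener–Schwartz theorem. Without it, the saving can be unbounded even when $D$ and $r$ are fixed.

**Theorem 7.1.** *Let $n\ge2$, let $D$ be the unit sphere, and let $0<r\le1/4$. There are $c,\gamma>0$, depending on $n$ and $r$, such that for every sufficiently large $M$ some polynomial $V$ satisfies*

$$G_m^2(V)>e^{\gamma M^{1/(n-1)}}S_M^\infty(V)\qquad\text{for all }m\le cM^{n/(n-1)}.$$

*Proof.* Constants in this proof depend on $n$ and $r$. The first step is a maximum principle: every $u\in\Sigma_m(\mathbb R^n)$ satisfies

$$\|u\|_{L^1(N_{1+r/4}(0))}\le e^{Cm^{1/n}}\|u\|_{L^1(D_{r/4})}.\tag{11}$$

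Let $d=\lceil m^{1/n}\rceil$ and $h=r/(4d\sqrt n)$. Since $(d+1)^n>m$, there are numbers $\nu_\alpha$, $\alpha\in\{0,\dots,d\}^n$, with $\sum|\nu_\alpha|=1$ and $\sum\nu_\alpha u(y-h\alpha)=0$ for all $y$. Put

$$u_0=u\,1_{N_1(0)},\qquad w(y)=\sum_\alpha\nu_\alpha u_0(y-h\alpha).$$

Then $w(y)=0$ unless the points $y-h\alpha$ lie both inside and outside $N_1(0)$. In that case they all lie in $D_{r/4}$. Hence $\|w\|_{L^1}\le\|u\|_{L^1(D_{r/4})}$.

Let $\ell(P)$ be the sum of the absolute values of the coefficients of a polynomial $P$. Mahler's inequality [14] states that

$$\ell(P)\,\ell(Q)\le2^{\sum_i\deg_i(PQ)}\,\ell(PQ),$$

where $\deg_i$ is the degree in the $i$th variable. On each coset of $h\mathbb Z^n$, the convolution defining $w$ is a product of two polynomials of degree $O(d)$ in each variable. Integrating Mahler's inequality over the cosets gives $\|u_0\|_{L^1}\le e^{Cd}\|w\|_{L^1}$, which proves (11).

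Write $y=(y_1,y')$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1/8]$ and equals $1$ on $[1/8,\infty)$. For large $a$, put

$$W(y)=\chi(y_1)e^{-a|y'|^2},\qquad V(y)=e^{y_1}W(y),\qquad\epsilon=e^{-ar^2/32}.$$

*The StaF error.* Let $x\in D$. If $|x'|\ge5r/4$, then $V=O(\epsilon^2)$ on $N_r(x)$. If $|x'|<5r/4$ and $x_1<0$, then $V$ vanishes there. In the remaining case, $1-x_1\le|x'|^2<r$, so $z=(1,x')$ is an admissible center. On $N_r(x)$,

$$V(y)=e^{z^Ty}\,e^{-x'^Ty'-a|y'|^2}.$$

The last factor depends on $n-1$ variables. Taylor truncation at degree $O(a)$ in each, as in Section 5, and Lemma 2.1 give $S_M^\infty(V)=O(\epsilon^2)$ whenever $M\ge Ca^{n-1}$.

*The global error.* Suppose that an $m$-term sum $g$ satisfies $\|V-g\|_{2,D_{r/2}}\le\epsilon$. Fix an integer $q$ with $\tau=2/q\le r/4$, and let $e_1$ be the first coordinate vector. The functions

$$g_0(y)=e^{-y_1}g(y),\qquad u(y)=g_0(y+\tau e_1)-g_0(y)$$

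are $m$-term sums. For $y\in D_{r/4}$, the difference $W(y+\tau e_1)-W(y)$ vanishes unless $|y_1|\le1/4$. In that case $|y'|\ge1/2$, so the difference is at most $e^{-a/4}$ in modulus. Thus $\|u\|_{L^1(D_{r/4})}=O(\epsilon)$.

Now take $L^1$ norms over $y\in N_{r/4}(-e_1)$ in the identity

$$g_0(y+2e_1)-g_0(y)=\sum_{j=0}^{q-1}u(y+j\tau e_1).$$

The left side is within $O(\epsilon)$ of $e^{-a|y'|^2}$ in this norm, and (11) bounds the right side. Therefore

$$c\,a^{-(n-1)/2}\le Ce^{Cm^{1/n}}\epsilon,$$

which forces $m\ge c\,a^n$ for large $a$. Choose $a$ of order $M^{1/(n-1)}$, and replace $V$ by a polynomial that is within $\epsilon^2$ of it on $D_r$. ∎

For a state traveling around the unit circle, $M$ moving kernels can thus be exponentially more accurate than any $cM^2$ fixed kernels on the surrounding annulus.

## 8. Conclusion

The saving of StaF exponential kernels over global approximation depends on the geometry of the state set. On a convex set, $C_nL^{2n}M$ fixed kernels match the mean square error of $M$ moving kernels up to a factor independent of $M$. The factor $L^{2n}$ is attained on balls for $n\ge2$, and it is replaced by $L$ on intervals when $M$ is large. On spheres the saving can grow with $M$.

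These results compare best attainable errors. They provide neither a weight update law nor a bound on the size of the weights. It remains open whether the supremum norm error on convex sets can be preserved, up to a factor independent of $M$, without the logarithmic factor in the number of kernels.
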